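# Shortest Decision Lists

Claude

*Autonomous unpublished manuscript*

**Keywords:** Decision lists, Boolean formulae, Shannon function, covering codes, description length.

**Abstract.** This paper asks how long a decision list must be in order to represent a Boolean function of $n$ variables, when the terms may have any size. We show that the answer is $(2+o(1))2^n/n$, both for the hardest function and for almost all functions. Decision lists are thus shorter than formulae in disjunctive normal form by a factor of about $n/4$ in the worst case. The upper bound is constructive. The lower bound exceeds the one given by the usual counting argument, and its proof also reveals the shape of the optimal lists: for almost every function, nearly all the terms of a shortest list contain about $3n/4$ literals.

## 1. Introduction

A basic property of a representation for concepts is the amount of space that it needs for an arbitrary concept. For circuits of two-input gates, the work of Shannon (1949) and Lupanov (1958) shows that $(1+o(1))2^n/n$ gates suffice for every Boolean function of $n$ variables and are necessary for almost all of them. In disjunctive normal form (DNF) the worst case is $2^{n-1}$ terms, and almost all functions need on the order of $2^n/(\lg n\,\lg\lg n)$ terms (see Pippenger, 2003).

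Rivest (1987) introduced decision lists as a common generalization of normal forms and decision trees, and he compared these representations by the size of their terms. He also considered the number of items. He pointed out that one item per example always suffices, that one should hope for far fewer, and that finding the fewest is NP-hard. We ask how many items are really needed when the examples form a complete truth table.

The length of decision lists has since been studied as a complexity measure (Krause, 2006; Rossman, 2020), and as the cost of storing a classifier in a ternary content-addressable memory (e.g., Rottenstreich, Cohen, Raz, & Keslassy, 2013). The closest result we know is due to Lovett, Wu, and Zhang (2020, Claim 3.1), who show by counting that some functions cannot even be approximated with $2^n/(100n)$ items. We know of no earlier upper bounds, for all functions or for almost all functions, beyond those inherited from DNF.

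We prove that every function has a decision list of length at most

$$\left(2+O\!\left(\frac{\lg\lg n}{\lg n}\right)\right)\frac{2^n}{n},$$

and that almost every function requires length at least

$$\left(2-O\!\left(\frac{\lg^2 n}{n^{1/3}}\right)\right)\frac{2^n}{n}.$$

The shortest lists are quite unlike normal forms. In a DNF formula for a typical function, every term is true on only $O(n)$ assignments. In a shortest decision list for the same function, nearly every term is true on $2^{n/4+o(n)}$ assignments, and its value is wrong for about half of them. The list is correct only because earlier items have already taken those assignments away.

## 2. Definitions

### 2.1 Assignments and terms (subcubes)

We write $X_n=\{0,1\}^n$ for the set of assignments and $N=2^n$ for their number. The *weight* $|x|$ of a binary string is its number of ones. Two assignments are *neighbors* if they differ in one variable, and $x\oplus e_i$ is the neighbor of $x$ that differs in variable $i$.

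A *term* is a conjunction of literals on distinct variables, and we identify it with the subcube of $X_n$ on which it is true. Its *size* is the number of its literals. The variables it does not mention are *free*, and their number is its *dimension*. A term is determined by one of its assignments together with its set of free variables.

### 2.2 Decision lists and their length

An *item* is a pair $(Q,v)$, where $Q$ is a term and $v\in\{0,1\}$. In a sequence of items

$$(Q_1,v_1),\ldots,(Q_r,v_r),$$

item $j$ *decides* the assignment $x$ if $Q_j$ is the first term containing $x$. The sequence then gives $x$ the value $v_j$. In this way every sequence computes a partial function, defined on the union of its terms.

The sequence is a *decision list* of *length* $r$ if $Q_r=\mathbf{true}$. Any sequence whose terms cover $X_n$ becomes a decision list for the same function when its last term is replaced by **true**. We let $\ell(f)$ be the least length of a decision list for $f$.

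### 2.3 Additional notation and standard facts

We write $\lg$ for the base-2 logarithm. A statement holds for *almost all* functions if the fraction of functions $f:X_n\to\{0,1\}$ for which it fails tends to zero as $n$ grows. The constants in our $O(\cdot)$ notation are absolute. We use three standard facts.

- **(F1)** For $1\le s\le P$, a set of $P$ elements has at most $(eP/s)^s$ subsets of size at most $s$.
- **(F2)** A nonempty set $U\subseteq X_n$ contains at most $\frac12|U|\lg|U|$ unordered pairs of neighbors (see Hart, 1976).
- **(F3)** For $b\ge1$ we have $\binom ba\le 2^b\exp(-2(a-b/2)^2/b)$ (Hoeffding, 1963).

## 3. Relationship of the problem to covering and counting

In this section we see how far familiar methods go. They determine the order of magnitude of the answer, but not the constant.

### 3.1 Decision lists are shorter than normal forms

A set $Y\subseteq X_n$ is an *asymmetric covering code* if every assignment either belongs to $Y$ or can be moved into $Y$ by changing a single 0 to 1. The following construction adapts an idea that Kirichenko (2005) used for exclusive-or sums of terms.

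**Theorem 1** *If $Y\subseteq X_n$ is an asymmetric covering code, then $\ell(f)\le 2|Y|$ for every $f$.*

**Proof:** Take the members $y$ of $Y$ in order of increasing weight. Let $P_y$ be the term through $y$ whose free variables are those with $y_i=1$. Let $P'_y$ be the term through $y$ whose free variables are those with $y_i=1$ and $f(y\oplus e_i)=f(y)$. Append the item $(P'_y,f(y))$, followed by $(P_y,1-f(y))$.

When we reach $y$, every assignment of weight at most $|y|-2$ lies in an earlier term $P_{y'}$. The two new items can therefore decide only $y$ and its neighbors of smaller weight, and they give these the correct values. The terms $P_y$ cover $X_n$. ■

Cooper, Ellis, and Kahng (2002) showed that the smallest such code has size $\Theta(N/n)$, and at least $(2-o(1))N/n$. Gao, Kuang, Pikhurko, and Wang (2026) give codes of size at most $(8+o(1))N/n$. Hence $\ell(f)\le(16+o(1))N/n$. No choice of code in Theorem 1 can bring the constant below 4.

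### 3.2 The order of the items carries little information

Although $r$ items can be arranged in $r!$ ways, the number of functions that result may be far smaller. Our argument is of the kind that Chow (1961) used for threshold functions.

**Lemma 1** *The arrangements of a given family of $r$ items compute at most $\binom{N+r}{r}$ different partial functions.*

**Proof:** Given an arrangement, record for each item the number of assignments it decides. These $r$ numbers have sum at most $N$, so there are at most $\binom{N+r}{r}$ possible records.

Suppose that two arrangements have the same record. For $x$ in the union of the terms, let $i(x)$ and $i'(x)$ be the items that decide $x$ in the first and the second arrangement. Let $\pi(i)$ be the position of item $i$ in the first. Then $\pi(i(x))\le\pi(i'(x))$ for every such $x$. Since the records agree, the two sides have the same sum over $x$. Thus $i(x)=i'(x)$ for every $x$. ■

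There are $2\cdot3^n$ possible items. By (F1) and Lemma 1, if $r=\Theta(N/n)$, then at most $2^{r(n\lg(3/2)+O(\lg n))}$ functions have $\ell(f)\le r$. This gives a lower bound with the constant $1/\lg(3/2)=1.709\ldots$.

### 3.3 Discussion – where the constant 2 comes from

The following informal picture guides both of our main proofs. Suppose that an item decides $x$ and few other assignments. Then nearly all of its free variables lead from $x$ to neighbors that were decided earlier. On average an assignment has at most $n/2$ such neighbors. We should therefore expect the choice of free variables to convey about $n/2$ bits per item, whereas the function contains $N$ bits.

For the upper bound we must waste almost none of these choices. For the lower bound we must rule out lists in which the informative items sit at assignments with unusually many earlier neighbors.

## 4. Every function has a short decision list

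**Theorem 2** *Every function $f:X_n\to\{0,1\}$ has a decision list of length at most $(2+O(\lg\lg n/\lg n))N/n$. Such a list can be constructed from the truth table of $f$ in time $2^n n^{O(1)}$.*

We will decide half of the assignments with about $N/n$ items. The other half will be a disjoint union of subcubes of dimension $n-o(n)$, which we treat recursively. Recursion on an uncovered part is also used by Cooper et al. (2002).

The difficulty is that the two requirements pull against each other. If the subcubes are to be large, we must be able to tell which half an assignment is in by reading few variables. If the items are to be few, each must make use of nearly all the variables. We reconcile these by dividing the variables into blocks. An *address* selects the one block to be read, while each item spans several addresses and serves a different block at each.

Throughout this section $n$ exceeds a suitable constant $n_0$. For $n\le n_0$ we use one item per assignment.

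### 4.1 Blocks and addresses

Set

$$M=\left\lfloor\frac{\lg n}{3\lg\lg n}\right\rfloor,\qquad d=\left\lfloor\left(\frac{n}{M+1}\right)^{1/M}\right\rfloor,\qquad \kappa=\lceil2\lg n\rceil,\qquad K=2^\kappa .$$

Let $G=(\mathbb Z_d)^M$ and $\Gamma=\mathbb Z_{M+1}\times G$. We call the $M$ coordinates of an element of $G$ its *digits*. Since $n^{1/M}\ge\lg^3n$ and $(M+1)^{1/M}\le2$, we have $d\ge\frac12\lg^3n-1$. The definition of $d$ also gives

$$(1-M/d)\,n\le|\Gamma|=(M+1)d^M\le n. \tag{1}$$

We divide the variables into three groups.

*The data.* There are $M$ *blocks* $x^1,\ldots,x^M$, each consisting of $m=d^M-1$ bits indexed by the nonzero elements of $G$. The *checksum* of a block is

$$\sigma(x^j)=\sum_{g\,:\,x^j_g=1}g\ \in G,$$

as in the codes of Varshamov and Tenengolts (1965) and Constantin and Rao (1979). For $s\in G$, we call $x^j$ *$s$-deficient* if $g=s-\sigma(x^j)$ is nonzero and $x^j_g=0$. In that case, setting bit $g$ to 1 makes the checksum equal to $s$. The number of $s$ for which a block is $s$-deficient equals its number of zeros.

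*The address.* Let $I\subseteq\Gamma$ be the set of pairs $(j,g)$ such that $1\le j\le M$ and the $j$-th digit of $g$ is zero. Thus $|I|=Md^{M-1}$. For each $\alpha\in I$ there is a *counter* $z_\alpha\in\{0,\ldots,K-1\}$. It is stored in $\kappa$ variables by a Gray code, so that consecutive values differ in exactly one variable. The *address* is $z=(z_\alpha)_{\alpha\in I}$. It is *interior* if no counter equals $K-1$. Its *label* is

$$\lambda(z)=-\sum_{\alpha\in I}z_\alpha\,\alpha\ \in\Gamma .$$

Note that decreasing the counter $z_\alpha$ by one adds $\alpha$ to the label.

*The padding.* The remaining variables form a string $u$. By (1), the data occupy at most $n-n/(M+1)$ variables, and the address occupies $\kappa|I|\le\kappa n/d=O(n/\lg^2n)$ variables. So the first two groups do fit, and they leave at least $\kappa$ variables for $u$.

We write an assignment as $(z,x,u)$, where $x=(x^1,\ldots,x^M)$.

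**Lemma 2** *For each element of $\Gamma$, the addresses with that label make up a fraction $(1+O(1/M))/|\Gamma|$ of all addresses. The same holds for the interior addresses with that label.*

**Proof:** The set $I$ generates $\Gamma$. Indeed, it contains $(1,0)$, so the subgroup it generates contains $(0,g)$ whenever some digit of $g$ is zero, and such $g$ generate $G$ since $M\ge2$.

Put $q=(M+1)d$. The formula for $\lambda$ defines a homomorphism from $(\mathbb Z_q)^I$ onto $\Gamma$. Consequently all labels are equally frequent on the box $\{0,\ldots,K'-1\}^I$ whenever $q$ divides $K'$. One such box, with $K'\ge K-q$, consists of interior addresses only. Another, with $K'\le K+q$, contains every address. Both fractions therefore lie between $(1-q/K)^{|I|}/|\Gamma|$ and $(1+q/K)^{|I|}/|\Gamma|$. Finally, $q|I|/K=M|\Gamma|/K\le M/n=O(1/M)$. ■

### 4.2 Cells, hubs, and spokes

A *cell* $(z,x)$ is the subcube obtained by fixing the address and the data and leaving the padding free. Its *height* is

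$$h(z,x)=2\sum_{\alpha\in I}z_\alpha+|x|.$$

The cell is *active* if $z$ is interior, its label is $\lambda(z)=(j,s)$ with $j\in\{1,\ldots,M\}$, and $x^j$ is $s$-deficient. Otherwise it is *inactive*. An assignment has the same height as its cell, and is active when its cell is.

Given data $y=(y^1,\ldots,y^M)$, let $\tau(y)\in G$ be the element whose $j$-th digit is the $j$-th digit of $\sigma(y^j)$, for each $j$. Then

$$\alpha_j(y)=\bigl(j,\ \sigma(y^j)-\tau(y)\bigr),\qquad j=1,\ldots,M,$$

are distinct members of $I$. A *hub* is a cell $(w,y)$ with $\lambda(w)=(0,\tau(y))$.

Consider a hub $(w,y)$. If the counter $\alpha_j(y)$ is positive in $w$, let $w^{(j)}$ be the address obtained by decreasing it by one. Then

$$\lambda(w^{(j)})=(j,\sigma(y^j)). \tag{2}$$

If $w^{(j)}$ exists and $y^j_g=1$, we define the *$(j,g)$-spoke* of the hub to be the cell with address $w^{(j)}$ whose data are obtained from $y$ by setting $y^j_g$ to 0. Every spoke has height $h(w,y)-3$.

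**Lemma 3** *Every active cell is a spoke of some hub.*

**Proof:** Let $(z,x)$ be active, with $\lambda(z)=(j,s)$, and put $g=s-\sigma(x^j)$. Obtain $y$ from $x$ by setting $x^j_g$ to 1, so that $\sigma(y^j)=s$. Obtain $w$ from $z$ by increasing the counter $\alpha_j(y)$ by one, which is possible because $z$ is interior. Then

$$\lambda(w)=(j,s)-(j,s-\tau(y))=(0,\tau(y)).$$

So $(w,y)$ is a hub, and $(z,x)$ is its $(j,g)$-spoke. ■

So far nothing has depended on $f$. For each hub $(w,y)$ and each padding $u$, we now let $Q(w,y,u)$ be the term through the assignment $(w,y,u)$ with the following free variables:

- for each $j$ such that $w^{(j)}$ exists, the single address variable in which $w$ and $w^{(j)}$ differ;
- bit $g$ of block $j$, whenever the $(j,g)$-spoke $(z,x)$ exists and $f(z,x,u)=1$.

In particular, this term contains $(z,x,u)$ for every spoke $(z,x)$ of the hub with $f(z,x,u)=1$.

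**Lemma 4** *If an active assignment in $Q(w,y,u)$ has height at least $h(w,y)-3$, then $f$ equals 1 on it.*

**Proof:** An assignment $(z,x,u)$ in the term arises from $(w,y,u)$ by decreasing by one the counters $\alpha_j(y)$ for $j$ in some set $C$, and setting some set $B$ of free data bits to 0. Its height is $h(w,y)-2|C|-|B|$, so the hypothesis says that $2|C|+|B|\le3$.

The first component of $\lambda(w)$ is zero, so $C$ is nonempty for an active assignment. Hence $C=\{j\}$ for some $j$, and $|B|\le1$. By (2), the block $x^j$ is $\sigma(y^j)$-deficient, and in particular $x^j\ne y^j$. Thus $B$ consists of a single bit $g$ of block $j$, and $(z,x)$ is the $(j,g)$-spoke. Since that bit is free, $f(z,x,u)=1$. ■

### 4.3 The algorithm

Once the address is fixed, activity depends on at most one block. Fix that block as well, or fix $x^1$ if no block matters. This partitions the inactive assignments into subcubes of dimension

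$$n'=n-\kappa|I|-m=(1-O(1/M))\,n. \tag{3}$$

The algorithm produces its items in the following order.

1. For each of these subcubes, recursively construct a decision list for the restriction of $f$ to it. Add the literals defining the subcube to each term of that list, and output the resulting items.
2. For $h=0,1,2,\ldots$, up to the largest height, carry out round $h$:
   - (a) Output $(Q(w,y,u),1)$ for every hub $(w,y)$ of height $h+3$ and every $u$.
   - (b) Output every active cell of height $h$ as a term, with the value 0.
3. Replace the last term by **true**.

**Proof of Theorem 2:** We first show that the list computes $f$. We claim that at the start of round $h$ no assignment has received a wrong value, and that every undecided assignment is active and has height at least $h$. For $h=0$ this follows from step 1, by induction on $n$.

Suppose that the claim holds for $h$. By Lemma 4, the items of step 2(a) decide only assignments on which $f=1$. By Lemma 3, their terms contain every active assignment of height $h$ on which $f=1$. Step 2(b) therefore decides the remaining assignments of height $h$ correctly, and it decides nothing else. So the claim holds for $h+1$, and the list is correct.

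Next we count the items. For each $y$, the hubs $(w,y)$ are given by the addresses with one particular label. By Lemma 2 and (1), step 2(a) produces

$$(1+O(1/M))\,N/|\Gamma|=(1+O(1/M))\,N/n$$

items over all the rounds. Step 2(b) produces at most $N/2^\kappa\le N/n^2$ items. A block has $m/2$ zeros on average, so by Lemma 2 the fraction of assignments that are active is

$$(1+O(1/M))\,\frac{M\cdot m/2}{(M+1)(m+1)}=\frac12+O(1/M).$$

Step 1 therefore makes $(\frac12+O(1/M))2^{n-n'}$ recursive calls.

Write the greatest length of an output on $n$ variables as $c_n2^n/n$, and let $\epsilon_n=\lg\lg n/\lg n$. Using (3), we obtain

$$c_n\le 1+O(\epsilon_n)+\left(\tfrac12+O(\epsilon_n)\right)c_{n'} .$$

For large $n$ this gives $c_n\le2+\frac23c_{n'}$ with $n'<n$, so the numbers $c_n$ are bounded. Hence there is a constant $C_0$ such that, for large $n$,

$$c_n-2\le\tfrac12(c_{n'}-2)+C_0\epsilon_n .$$

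Since $\epsilon_{n'}\le\frac32\epsilon_n$ for large $n$, induction gives $c_n\le2+C_1\epsilon_n$ for all $n\ge4$, where $C_1\ge4C_0$ is chosen to cover the initial values.

Finally, a call on $n$ variables takes time $2^nn^{O(1)}$ apart from its recursive calls. The recursion has depth at most $n$, and the calls at any one depth concern disjoint subcubes. This gives the stated running time. ■

## 5. Almost no function has a much shorter decision list

**Theorem 3** *Almost all functions satisfy $\ell(f)\ge(2-O(n^{-1/3}\lg^2n))N/n$.*

We would like to describe each term by saying which of the earlier neighbors of some assignment it contains. However, the order in which assignments are decided depends on $f$, and we cannot afford to describe it. We use instead a coarse order, determined by a small part of the list. This part plays a role like that of the fingerprint in the counting method of Kleitman and Winston (1982).

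Throughout this section $n$ is large, and

$$t=n^{4/3},\qquad\gamma=n^{2/3},\qquad\eta=n^{-1/3}\lg^2n .$$

We consider a decision list $(Q_1,v_1),\ldots,(Q_r,v_r)$ for $f$ with $r\le3N/n$, and we let $T_j$ be the set of assignments that item $j$ decides.

### 5.1 A short list has a small skeleton

We scan the items in order and *mark* some of them. Let $U_j$ be the set of assignments in $Q_j$ that lie in no previously marked term. We mark item $j$ if $|U_j|\ge t$. Clearly $T_j\subseteq U_j$. The sets $U_j$ belonging to marked items are disjoint, so at most $N/t$ items are marked. We call the sequence of marked items the *skeleton*.

Let $\rho(x)$ be the position in the skeleton of the first marked term containing $x$, with $\rho(x)=\infty$ if there is none. Define

$$D(x)=\{i:\rho(x\oplus e_i)<\rho(x)\},\qquad b(x)=|D(x)|.$$

These depend only on the skeleton. Each of the $nN/2$ pairs of neighbors is counted at no more than one of its two members, so

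$$\sum_{x\in X_n}b(x)\le nN/2. \tag{4}$$

Call $x$ *crowded* if, for some unmarked $j$, it belongs to $U_j$ and has more than $\gamma$ neighbors in $U_j$. Let $E$ be the set of crowded assignments. By (F2), each unmarked item accounts for at most $(t\lg t)/\gamma$ of them. Therefore

$$|E|\le\frac{3N}{n}\cdot\frac{t\lg t}{\gamma}=O(Nn^{-1/3}\lg n). \tag{5}$$

Let $J$ be the set of unmarked $j$ for which $T_j\setminus E$ is nonempty. For each $j\in J$, choose an *anchor* $p_j\in T_j\setminus E$ at which $b(\cdot)$ is least, and put $b_j=b(p_j)$. The anchors are distinct, since the sets $T_j$ are disjoint. Let $A_j$ be the set of free variables of $Q_j$ that belong to $D(p_j)$, let $B_j$ be the set of its other free variables, and put $a_j=|A_j|$.

**Lemma 5** *For $j\in J$ we have $|B_j|\le\gamma$. In particular, $a_j\le\dim Q_j\le a_j+\gamma$.*

**Proof:** Let $i$ be free in $Q_j$, so that $p_j\oplus e_i\in Q_j$. If $p_j\oplus e_i\notin U_j$, then it lies in a term marked before item $j$. The anchor $p_j\in U_j$ lies in no such term, and so $i\in D(p_j)$. Thus every $i\in B_j$ gives a neighbor of $p_j$ in $U_j$. There are at most $\gamma$ of these, because $p_j$ is not crowded. ■

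### 5.2 A short list gives many descriptions of its function

For $k=0,\ldots,n-1$, let

$$S_k=\{x:b(x)\le k\},\qquad J_k=\{j\in J:b_j\le k\},\qquad W_k=\sum_{j\in J_k}\lg\binom{b_j}{a_j}.$$

The next lemma says that the items in $J_k$ must pay for nearly all the values of $f$ on $S_k$.

**Lemma 6** *For almost all $f$, every decision list for $f$ of length at most $3N/n$ satisfies*

$$|S_k|\le W_k+O(\eta N)\qquad(k=0,\ldots,n-1).$$

**Proof:** Fix such a list and a value of $k$. Let $L_k$ be the subsequence consisting of the marked items and the items in $J_k$.

We first show that $L_k$ agrees with $f$ on $S_k\setminus E$. Let $x\in S_k\setminus E$ be decided by item $j$ of the full list. Either $j$ is marked, or else $j\in J$ and $b_j\le b(x)\le k$ by the choice of the anchor. In both cases item $j$ belongs to $L_k$, where it is still the first item whose term contains $x$.

We now describe $f$ by a binary string with six fields.

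1. *The number $k$ and the skeleton.* This takes $O(nN/t)=O(\eta N)$ bits. It determines all the sets $D(x)$, and hence $S_k$.
2. *The set $E$ and the values of $f$ on it.* By (5) and (F1), this takes $O(\eta N)$ bits.
3. *The unordered set of anchors $\{p_j:j\in J_k\}$, and then $v_j$, $a_j$, and $B_j$ for each anchor in lexicographic order.* By (F1) the set takes $O((N/n)\lg n)$ bits. By Lemma 5 the rest takes $O((N/n)\gamma\lg n)$ bits. Both quantities are $O(\eta N)$.
4. *For each of these anchors, the set $A_j$, as an $a_j$-element subset of $D(p_j)$.* This takes at most $W_k+3N/n$ bits, allowing for rounding. All the items of $L_k$ are now known, though their order is not.
5. *The partial function computed by $L_k$.* By Lemma 1, this takes $O((N/n)\lg n)$ bits.
6. *The values of $f$ outside $S_k$.* This takes $N-|S_k|$ bits.

We give fields 1, 2, 3, and 5 fixed lengths depending only on $n$. The lengths of fields 4 and 6 are determined by earlier fields. So a single decoding rule, which depends only on $n$, can read the string and recover $f$ from fields 2, 5, and 6. The string has length at most

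$$N-|S_k|+W_k+O(\eta N).$$

Fewer than $2^{N-n}$ strings are shorter than $N-n$. Hence, for all but a fraction $2^{-n}$ of the functions, every string that decodes to $f$ has length at least $N-n$. For these functions the required inequality holds for every list and every $k$. ■

### 5.3 Adding the inequalities gives the lower bound

**Proof of Theorem 3:** Let $f$ satisfy the conclusion of Lemma 6. If $\ell(f)>3N/n$ there is nothing to prove. Otherwise take any list for $f$ of length $r\le3N/n$, and add the inequalities of Lemma 6 for $k=0,\ldots,n-1$.

An assignment $x$ belongs to exactly $n-b(x)$ of the sets $S_k$. By (4), the left sides therefore add up to at least $nN/2$. Likewise, an index $j\in J$ belongs to exactly $n-b_j$ of the sets $J_k$. We obtain

$$\sum_{j\in J}(n-b_j)\lg\binom{b_j}{a_j}\ \ge\ \left(\tfrac12-O(\eta)\right)nN. \tag{6}$$

Each summand is at most $(n-b_j)b_j\le n^2/4$. It follows that $r\ge(2-O(\eta))N/n$. ■

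Theorems 2 and 3 together answer our question.

**Corollary 1** *The maximum of $\ell(f)$ over all functions of $n$ variables is $(2+o(1))2^n/n$, and almost all functions have $\ell(f)=(2+o(1))2^n/n$.*

### 5.4 Variations and extensions

In a nearly shortest list, most summands of (6) must be close to $n^2/4$. This determines the sizes of the terms.

**Theorem 4** *Fix $0<\epsilon\le1$. For almost all $f$, in every decision list for $f$ of length at most $(2+\epsilon^3/2)N/n$, at least a fraction $1-\epsilon$ of the terms have size between $(\frac34-\epsilon)n$ and $(\frac34+\epsilon)n$.*

**Proof:** For integers $0\le a\le b\le n$, let $\Delta(a,b)=n^2/4-(n-b)\lg\binom ba$. We claim that

$$\Delta(a,b)\ge\tfrac19(a-n/4)^2. \tag{7}$$

Put $\mu=b-n/2$ and $\nu=a-b/2$, so that $a-n/4=\mu/2+\nu$. By (F3) we have $\lg\binom ba\le b-2\nu^2/n$, and this also holds when $b=0$. Hence

$$\Delta(a,b)\ge\mu^2+2(n-b)\nu^2/n .$$

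If $b\le3n/4$, the right side is at least $\mu^2+\nu^2/2$, which by the Cauchy–Schwarz inequality is at least $\frac49(\mu/2+\nu)^2$. If $b>3n/4$, the right side is at least $n^2/16$, while $|a-n/4|\le3n/4$. This proves (7).

Now let $f$ satisfy the conclusion of Lemma 6, and take a list as in the theorem. Set $\Delta_j=\Delta(a_j,b_j)$ for $j\in J$, and $\Delta_j=n^2/4$ for the other items. All these numbers are nonnegative, and (6) gives

$$\sum_{j=1}^r\Delta_j\le\frac{rn^2}{4}-\left(\tfrac12-o(1)\right)nN\le\left(\frac{\epsilon^3}{8}+o(1)\right)nN .$$

If the size of $Q_j$ is outside the stated range, then $|\dim Q_j-n/4|>\epsilon n$. By Lemma 5 and (7), this implies $\Delta_j\ge\epsilon^2n^2/10$ for large $n$. There are thus at most $(\frac54\epsilon+o(1))N/n$ such terms. This is less than $\epsilon r$, since $r\ge(2-o(1))N/n$. ■

By Hoeffding's inequality and a union bound over the $3^n$ subcubes, almost every function equals 1 on a fraction $\frac12+o(1)$ of every subcube of dimension at least $2\lg n$. So nearly every item of a shortest list, read as a rule on its own, is right about as often as a coin toss.

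The lower bound also tolerates errors. Suppose that a list disagrees with $f$ on at most $\delta N$ assignments, where $\delta\le\frac12$. Apply the description of Lemma 6 to the function that the list computes, and add a seventh field naming the errors. This field takes at most $H(\delta)N+1$ bits, where $H$ is the binary entropy function. The proof of Theorem 3 then gives $r\ge(2-4H(\delta)-o(1))N/n$ for almost all $f$. A vanishing error rate therefore saves nothing asymptotically.

## 6. Open problems

Our results suggest four further questions.

**Problem 1:** *How long are the lists found by the greedy heuristic?* Rivest (1987) suggests always choosing a consistent item that explains as many of the remaining examples as possible. Does this produce $O(2^n/n)$ items on a random truth table?

**Problem 2:** *What is the least $k$ for which almost all functions of $n$ variables belong to $k$-DL?* Here $k$-DL is the class of functions having a decision list whose terms all have size at most $k$. Theorem 4 concerns the typical term and says nothing about the largest one.

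**Problem 3:** *How many items are needed when there are $q>2$ possible values?* For fixed $q$, the proof of Theorem 3 applies with $\lg q$ bits for each value of $f$, and it gives the lower bound $(2\lg q-o(1))2^n/n$. We do not know whether this can be attained.

**Problem 4:** *How many items are needed for a sample that is much smaller than the truth table?* Our construction relies on the fact that each example has many other examples close to it.

## 7. Conclusions

We have determined the asymptotic length of the shortest decision list, both for the hardest Boolean function and for a typical one. In each case it is $2^{n+1}/n$. The ordering of the items thus makes decision lists much more concise than normal forms, even though the order itself conveys little information.

The constant has a geometric explanation. Of two neighboring assignments, at most one can be decided strictly before the other. This limits the information conveyed by an item to about $n/2$ bits on average, and our construction shows that the limit can be reached for every function.
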